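# A density-dependent exponent for sound damping in planar Euclidean random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar vibrations of Poisson particles of density $\rho$ in the plane, joined by Gaussian springs $e^{-r^2/2}$. For $\rho<1/2\pi$ we prove that the rescaled Brillouin peak converges weakly to a Lorentzian as the momentum $p$ goes to zero. Its width is proportional to $p^{1+4\pi\rho}$, with an amplitude that is explicit in terms of the speed of sound. Every exponent between 1 and 3 therefore occurs in a single harmonic model. The damping is caused by particles that sit alone in large voids. They also produce a non-Debye integrated density of states, whose leading term we compute. For $\rho\ge1/2\pi$ we prove an upper bound: the width is $o(p^{3-\delta})$ for every $\delta>0$.

## I. Introduction

A plane wave is not a normal mode of a disordered solid. Even in the harmonic approximation, its Brillouin peak has a width, usually described by

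$$\Gamma(p)\propto p^\alpha .\tag{1}$$

Euclidean random matrices (Mézard *et al.* 1999) are the simplest off-lattice setting in which $\alpha$ can be studied. Two answers have been given.

1. Grigera *et al.* (2001) resummed the cactus diagrams of the $1/\rho$ expansion and tested the result on Gaussian springs. They found a width proportional to the density of states (DOS). With a three-dimensional Debye spectrum this gives $\alpha=2$ for any spring function.

2. Further diagrams cancel that term, leaving the Rayleigh value $\alpha=D+1$ in dimension $D$ (Ganter and Schirmacher 2010, Grigera *et al.* 2011). Simulations with Gaussian springs agree. In particular, they give $\alpha=3$ in the plane at $\rho=1$ (Baumgärtel *et al.* 2023).

In both answers the density affects only the prefactor in (1). We ask whether it can change the exponent.

There is a simple reason why it might. A particle held by a total stiffness $\mu$ responds to a wave of frequency $\omega$ as a mass $\mu/(\mu-\omega^2)$. This suggests the dispersion relation

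$$c^2p^2=\omega^2\Big[1+\int\frac{\omega^2\,\mathrm{Prob}(d\mu)}{\mu-\omega^2-i0}\Big].\tag{2}$$

For Gaussian springs in the plane, a stiffness below $\mu$ has probability of order $\mu^{2\pi\rho}$. This is invisible at every order in $1/\rho$, yet in (2) it dominates Rayleigh scattering when $2\pi\rho<1$.

Several parts of this picture have appeared before.

- Damping by resonant modes is a basic ingredient of the soft potential model (Buchenau *et al.* 1992). Frequency-dependent effective coefficients have been derived rigorously for composites with built-in resonators (Zhikov 2000, Bouchitté *et al.* 2013), where the resonators act at leading order.

- Caputo and Faggionato (2007) showed that, for rates $e^{-r^D}$, isolated points cause a transition in the mixing time of the associated random walk as the density varies. Amir *et al.* (2010) obtained a power-law DOS for the planar Gaussian model from a low-density computation of moments. Their integrated DOS has exponent $\pi\rho$, and they note that their formula may fail near zero at fixed density. In that limit we find $2\pi\rho$.

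- Long-time homogenization (Benoit and Gloria 2017, Duerinckx *et al.* 2023) follows a wave in a uniformly elliptic planar random medium for up to about $1/p$ periods, and gives no damping rate. Here the medium is degenerate, and the lifetimes range up to almost $1/p^2$ periods.

We prove that (2) gives the exact asymptotic shape and width of the peak in the whole range $2\pi\rho<1$. No expansion in $\rho$ or $1/\rho$ is used.

## II. The harmonic model

Let $X$ be a Poisson process of density $\rho$ on the two-dimensional torus of side $L$. The Hessian is

$$(Mu)(x)=\sum_{y\in X}f(x-y)\,[u(x)-u(y)],\qquad f(r)=e^{-r^2/2}.\tag{3}$$

We put $\kappa=2\pi\rho$, so that a disc $D(x,r)$ is empty with probability $f(r)^\kappa$. The law of $X$ with a particle added at the origin is denoted by $\mathbb P_0$.

For $q$ in the dual lattice let $e_q(x)=e^{iq\cdot x}/\sqrt{\rho L^2}$, and for a random matrix $Z$ let $[Z]_q=\mathbb E\langle e_q,Ze_q\rangle$. We study the probability measure

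$$S_p(d\mu)=\lim_{L\to\infty}[\delta(\mu-M)]_{(p,0)}\,d\mu ,\qquad L\in(2\pi/p)\mathbb N .$$

Let $\omega\ge0$ be a random variable such that $\omega^2$ has law $S_p$, and let $\omega_p$ be a median of $\omega$. The one-phonon dynamic structure factor is the law of $\omega$ multiplied by $k_BTp^2/\omega^2$. The integrated DOS per particle, in the eigenvalue domain, is denoted by $\mathcal N(\mu)$.

The speed of sound is defined through the random walk $Y_t$ generated by $-M$ in the infinite plane. By Theorem 1.2 of Caputo *et al.* (2009), at every density and $\mathbb P_0$-almost surely, the diffusively rescaled walk converges to a Brownian motion with deterministic, positive definite covariance. By isotropy this covariance is $2c^2t$ times the identity, with $c=c(\rho)>0$.

Finally, let $b_\kappa=e^{-\gamma\kappa}/\Gamma_{\rm E}(\kappa)$, where $\gamma$ is Euler's constant and $\Gamma_{\rm E}$ is the Gamma function.

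**Theorem.** *Consider the planar model (3) at fixed density. As $p\to0$ we have $\omega_p\sim cp$, and the following hold.*

*(a) If $\kappa<1$, then $2(\omega-\omega_p)/\Gamma(p)$ converges in law to $dx/\pi(1+x^2)$, where*

$$\Gamma(p)=\pi b_\kappa\,(cp)^{1+2\kappa}.\tag{4}$$

*(b) If $\kappa<1$, then $\mathcal N(\mu)\sim b_\kappa\mu^\kappa/\kappa$ as $\mu\to0$. Hence $\Gamma(p)\sim\pi\kappa\,\omega_p\,\mathcal N(\omega_p^2)$.*

*(c) If $\kappa\ge1$, then $(\omega-\omega_p)/p^{3-\delta}\to0$ in probability for every $\delta>0$.*

### Conventions

We set

$$\lambda=c^2p^2,\qquad \ell=\log(1/\lambda),\qquad r_0=\sqrt{2\ell},$$

so that $f(r_0)=\lambda$. Let $\theta=\kappa$ if $\kappa<1$. Otherwise let $\theta\in(0,1)$ be arbitrary. We fix $\epsilon>0$, small in terms of $\rho$ and $\theta$.

A quantity is *negligible* if it is $O(\lambda^j)$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $A\lessapprox B$ if $|A|\le\lambda^{-C\epsilon}B$ for small $\lambda$, w.o.p. when the quantities are random. Here $C$ depends only on $\rho$.

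Where necessary, random quantities are set to zero on exceptional events. They are polynomially bounded in $1/\lambda$ and the number of particles, so this changes expectations negligibly. Sides of cells are adjusted by factors $1+o(1)$ so that the cells tile the torus.

### Reduction to a finite system

Let $\varphi_\lambda(q)=\lambda\int_0^\infty e^{-\lambda t}\,\mathbb E_0e^{iq\cdot Y_t}\,dt$.

**Lemma 1.** *Let $\operatorname{dist}(z,[0,\infty))\ge\lambda^2$. Up to $O(\lambda)$, the value of $[(M-z)^{-1}]_q$ is the same for all admissible $L\ge\lambda^{-4}$, with or without the springs longer than $8r_0$. For $z<0$ it equals $\varphi_{|z|}(q)/|z|+O(\lambda)$.*

*Proof.* Let $Q$ be the central square of side $\lambda^{-3}$, and let $M^Q$ be the Hessian of the springs of length at most $8r_0$ inside $Q$. For a particle $x$ in the central unit cell put $v_x=(M^Q-z)^{-1}\delta_x$. W.o.p. $\|M^Q\|\le\ell^C$, and the Combes–Thomas estimate gives
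$$|v_x(y)|\le2\lambda^{-2}\exp(-\lambda^2|x-y|/\ell^C).$$

The function $u=(M-z)^{-1}e^{iq\cdot}$ satisfies

$$u(x)=\sum_yv_x(y)e^{iq\cdot y}-\sum_yu(y)\,\big((M-M^Q)v_x\big)(y).$$

The first term does not depend on $L$. The second involves springs weaker than $\lambda^{64}$, and springs near $\partial Q$, where $v_x$ is negligible. By translation invariance, $\mathbb E\sum|u|^2\le\rho\lambda^{-4}$ on each unit cell. The Cauchy–Schwarz inequality, applied cell by cell, bounds the mean of the second term and the contribution of the exceptional event by $O(\lambda)$. For $z<0$ the argument also applies in the plane, to the bounded solution $u$ given by the walk. ∎

Since $[M]_q\le\kappa q^2/2$, the spectral measures are tight. Letting $\lambda\to0$ at fixed $z$ in Lemma 1 shows that $S_p$ exists and that

$$\varphi_\lambda(q)=\int\frac{\lambda}{\lambda+\mu}\,S_{|q|}(d\mu).$$

Thus $1-\varphi_\lambda\le\kappa q^2/2\lambda$. Being a characteristic function, $\varphi_\lambda$ then has second derivatives $O(1/\lambda)$. The invariance principle gives

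$$\varphi_\lambda(\sqrt\lambda\,q)\to(1+c^2q^2)^{-1}\quad\text{in }C^1_{\rm loc}.\tag{5}$$

Moreover $\varphi_\lambda(q)$ increases with $\lambda$. Comparing with $\lambda=q^2/C_1^2$, we find constants $C_1,q_0>0$ such that

$$\varphi_\lambda(q)\le1/5\qquad\text{for } C_1\sqrt\lambda\le|q|\le q_0 .\tag{6}$$

From now on $L\in[\lambda^{-4},2\lambda^{-4}]$ is a multiple of $2\pi/p$, and the springs longer than $8r_0$ are removed.

## III. Isolated particles

Put $a=\sqrt\epsilon\,r_0$. A *link* is a spring of length at most $a$, that is, of stiffness at least $\lambda^\epsilon$. A *cluster* is a connected component of the graph of links. Let $H$ be the union of the clusters of diameter at most $\ell$, and call $B=X\setminus H$ the *backbone*. A *block* is a connected component of $H$ under all springs. We write $M_U$ for the principal submatrix of $M$ on a set $U$. Then $M_H$ is a direct sum over blocks.

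**Lemma 2.** *W.o.p. the following hold.*

- *Every disc of radius $\ell$ meets $B$ and contains at most $\ell^3$ particles.*
- *Two particles of $B$ at distance at most $3\ell$ are joined by a path of links that stays within distance $20\ell$ of them.*
- *Every block has diameter at most $\ell$.*

*Moreover $\mathbb P_0(0\in H)\to0$. For some $K=K(\epsilon,\rho)$, the block of the origin lies in $D(0,Kr_0)$ except with probability $\lambda^{\kappa+3}$.*

*Proof.* The bound $\ell^3$ is a Poisson tail estimate. Tile the torus by cells of side $a/3$. Particles in adjacent cells are linked, and a cell is empty with probability $\lambda^{2\rho\epsilon/9+o(1)}$. Let $1\le j\le\ell^{1/10}$. Except with probability $CL^2\lambda^{\rho\epsilon j/9}$, no square of side $20\ell$ contains more than $j$ empty cells.

In each such square the fully occupied rows and columns then carry one linked network, with meshes of size at most $Cja$. Any path of links that crosses one of these rows or columns is linked to the network. This gives the first two statements, and shows that the clusters in $H$ have diameter at most $Cja$.

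Each cluster in $H$ has an empty cell next to its rightmost particle. Hence $\mathbb P_0(0\in H)\to0$, and blocks have diameter at most $Cj^2r_0$. Take $j=\lfloor\ell^{1/10}\rfloor$ for the statements that hold w.o.p., and a large constant $j$ for the last one. ∎

Let $U_x$ be the block of $x$ and $\Sigma_x$ the spectrum of $M_{U_x}$. Both are empty if $x\in B$.

Before the cutoff, the stiffnesses of the springs at the origin form a Poisson process of intensity $\kappa\,du/u$ on $(0,1)$. Their sum has Laplace transform

$$e^{-\gamma\kappa}s^{-\kappa}\exp\Big(-\kappa\int_1^\infty e^{-su}\,\frac{du}u\Big).$$

The last factor is the transform of $\delta_0$ plus a signed measure on $[1,\infty)$. The sum therefore has density exactly $b_\kappa\mu^{\kappa-1}$ on $(0,1)$. This is the generalized Dickman law (see Penrose and Wade 2004). W.o.p. the cutoff changes the sum by less than $\lambda^{60}$. So $d_0=M_{00}$ satisfies

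$$\mathbb P_0(d_0\in I)\sim\int_Ib_\kappa\mu^{\kappa-1}d\mu\qquad\text{for intervals }I\subset[0,4\lambda],\ |I|\ge\lambda^3.\tag{7}$$

We need to know that larger blocks contribute less, even in very short intervals. Part (ii) below is a spectral version of the fact that small components in dense continuum percolation are mostly single points (Penrose 1991). Part (iii) is an estimate of the type of Wegner (1981), with a dilation as the averaging parameter.

**Lemma 3.**

*(i) For $\mu\ge\lambda$, $\ \mathbb P_0(\min\Sigma_0\le\mu)\le\ell^C\mu^\kappa$.*

*(ii) $\mathbb P_0(|U_0|\ge2,\ \min\Sigma_0\le4\lambda)=o(\lambda^\kappa)$.*

*(iii) Uniformly over intervals $I\subset[\lambda/4,4\lambda]$ with $|I|\ge\lambda^3$,*
$$\mathbb P_0\big(|U_0|\ge2,\ (\Sigma_0\cup\{d_0\})\cap I\ne\emptyset\big)=o(\lambda^{\kappa-1}|I|).$$

*Proof.* (i) Suppose that $|U|\le\ell^3$ and that $M_U$ has a normalized eigenvector $\psi$ with eigenvalue at most $\mu<\ell^{-6}$. Extend $\psi$ by zero. At some particle $\psi^2\ge\ell^{-3}$. By Cauchy–Schwarz, no path of springs stiffer than $\ell^6\mu$ leads from this particle out of $U$. Hence some nonempty $S\subset U$ is at distance at least $r$ from all other particles, where $f(r)=\ell^6\mu$.

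Let $x,y$ realize the diameter of $S$. Then $S$ lies in the strip bounded by the perpendiculars to $xy$ at $x$ and $y$. The two half-discs of radius $r$ at $x$ and $y$ outside this strip are empty. If $x=y$, use the whole disc. Summing over $x,y$ with the Mecke formula gives $\ell^Cf(r)^\kappa$. For $\mu\ge\ell^{-6}$ there is nothing to prove.

(ii) Call $U$ a *candidate* if it is a union of clusters, $0\in U\subset D(0,2Kr_0)$, and $|U|\ge2$. The number of clusters in this disc is bounded independently of $\lambda$, and so is the number of candidates. Let $\mathcal B$ be the event that some candidate has an eigenvalue at most $4\lambda$. We show that $\mathbb P_0(\mathcal B)=o(\lambda^\kappa)$.

Suppose first that $U\subset D(0,a/2)$, and let $y$ be its particle farthest from the origin. Then $U$ consists of all $n$ particles in the closed disc $D(0,|y|)$. They are pairwise linked, so the ground state satisfies $\psi^2\ge1/2n$ on $U$. Every spring leaving $U$ therefore has stiffness at most $8n\lambda=:f(r)$, where $r\ge r_0/2$. The set $(D(0,r)\cup D(y,r))\setminus D(0,|y|)$ is empty, and its area is at least
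$$\pi r^2+r|y|-\pi|y|^2\ge\pi r^2+r_0|y|/4.$$
Given $y$, the variable $n-2$ is Poisson with mean $\rho\pi|y|^2$ and is independent of the exterior of $D(0,|y|)$. This case has probability at most

$$\rho\int d^2y\;\mathbb E(8n\lambda)^\kappa\,e^{-\rho r_0|y|/4}=O(\lambda^\kappa/\ell).$$

Otherwise $\operatorname{diam}U>a/2$. Take $S,x,y,r$ as in (i), with $\mu=4\lambda$. We find a further empty region, disjoint from the two half-discs.

- If $\operatorname{diam}S\ge a/8$, regard $xy$ as horizontal and let $y'$ be the highest particle of $S$. Inside the strip and above $y'$ there is an empty quarter-disc of radius $a/16$.
- If $\operatorname{diam}S<a/8$, let $y'$ be the particle of $U$ farthest from $x$. Then $|y'-x|\ge r$, and the half of $D(y',a)$ facing away from $x$ is empty. It contains a disc of radius $a/4$ lying outside $D(x,r+a/8)$.

In both cases the extra region is determined by $x,y,y'$ and has area at least $c_0a^2$, with $c_0>0$. The Mecke formula gives $\ell^C\lambda^\kappa e^{-\rho c_0a^2}=o(\lambda^\kappa)$.

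(iii) Let $\mathcal A$ be the event that there is a candidate $U\subset D(0,Kr_0)$ for which $I$ contains $d_0$ or an eigenvalue of $M_U$. This event depends on a disc of area $O(\ell)$. For $0\le t\le1/\ell$, the process $e^{-t}X$ is Poisson of density $\rho e^{2t}$. On that disc, the law of $X$ has bounded density with respect to the law of $e^{-t}X$. Thus

$$\mathbb P_0(\mathcal A)\le C\ell\;\mathbb E_0\int_0^{1/\ell}\mathbf 1\{e^{-t}X\in\mathcal A\}\,dt .$$

Under the contraction a stiffness $f$ grows at the rate $2f\log(1/f)$, and new springs may enter through the cutoff. So all eigenvalues of $M_U$ are nondecreasing in $t$. In particular $e^{-t}X\in\mathcal A$ implies $X\in\mathcal B$.

Let $(\mu,\psi)$ be a normalized eigenpair with $\mu\in I$. Summing the eigenvalue equation over a set $\{\psi>h\}$ with $h>0$, or $\{\psi<h\}$ with $h<0$, shows that every spring satisfies $f|\nabla\psi|\le\mu\sum|\psi|\le\mu\ell^{3/2}$. The springs with $f\ge\sqrt\lambda$ thus carry energy at most $\ell^C\mu^2/\sqrt\lambda\le\mu/2$. The Hellmann–Feynman formula now gives $d\mu/dt\ge\ell\mu/2$ for almost every $t$ at which $\mu\in I$. The same inequality is immediate for $d_0$. Each of these quantities therefore spends a time at most $8|I|/\ell\lambda$ in $I$.

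Finally, $M_U\ge\ell^{-6}\lambda^\epsilon$ on functions with zero mean on every cluster. Hence only boundedly many eigenvalues are involved, and $\mathbb P_0(\mathcal A)\le C|I|\lambda^{-1}\mathbb P_0(\mathcal B)$ up to a negligible term. ∎

In the rest of the paper

$$z=\lambda\zeta,\qquad\zeta=s+i\eta,\qquad\tfrac12\le s\le2,\qquad\eta\asymp\lambda^\theta.\tag{8}$$

All estimates are uniform when $\eta/\lambda^\theta$ stays in a compact subset of $(0,\infty)$. Define

$$W=z(M_H-z)^{-1},\qquad\beta_x=|z|/\operatorname{dist}(z,\Sigma_x),$$

both extended by zero on $B$. The norm of $W$ on the block of $x$ is $\beta_x$.

By (7) and Lemma 3(iii), $\mathbb P_0(\beta_0>h)\le C\lambda^\kappa/h$ for $h\ge10$. By Lemma 3(i), this probability is at most $\ell^C(\lambda/h)^\theta$ for $h\le10$. Therefore

$$\beta_x\le C/\eta,\qquad\mathbb E_0\beta_0\lessapprox\lambda^\theta,\qquad\mathbb E_0\beta_0^2\lessapprox1,\qquad[W]_q\lessapprox\lambda^\theta.\tag{9}$$

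The bound on $\mathbb E_0\beta_0$ also holds at $z=-\lambda$, where $\beta_0\le1$.

The measure $\nu_q(I)=[\mathbf 1_I(M_H)]_q$ has total mass $\mathbb P_0(0\in H)=o(1)$. The blocks with two or more particles contribute to $\nu_q(I)$ at most the probability in Lemma 3(iii). So $\nu_q(I)$ has the asymptotics (7) on the intervals of that lemma. It follows that

$$\operatorname{Im}\big(\zeta[W]_q\big)=\eta\int\Big(\frac{\mu^2}{|\mu-z|^2}-1\Big)\nu_q(d\mu)=\pi b_\kappa s^{1+\kappa}\lambda^\kappa+o(\lambda^\theta).\tag{10}$$

Here we used that the integrand is bounded outside $[\lambda/4,4\lambda]$, and that $\lambda^3\ll\operatorname{Im}z\ll\lambda$.

## IV. The backbone

We now show that the system behaves as a continuum when the blocks are made to follow the backbone quasistatically.

For a function $w$ on $B$, let $\mathcal Ew$ be its extension to $X$ with $M\mathcal Ew=0$ on $H$. On a block with no spring to $B$, we take the constant value of $w$ at the nearest particle of $B$. Each value of $\mathcal Ew$ is an average of values of $w$ within distance $2\ell$, so $\|\mathcal E\|\le\ell^C$. The matrix $\mathcal E^*M\mathcal E$ is a weighted graph Laplacian on $B$ of range $C\ell$.

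Let $\mathcal H$ be the range of $\mathcal E$. Let $\mathcal D(w)=\langle w,Mw\rangle$, and let $\mathcal D_A(w)$ be the part of this energy carried by the springs inside a set $A$. Lemma 2 gives, for $w\in\mathcal H$ and $r\ge\ell$,

$$(\operatorname{osc}_{D(y,r)}w)^2\lessapprox r\,\mathcal D_{D(y,r+C\ell)}(w).\tag{11}$$

Define

$$G=\mathcal E\,[\mathcal E^*(M+\lambda)\mathcal E]^{-1}\mathcal E^*,\qquad G_x=G(x,\cdot).$$

Then $0\le\lambda G\le1$, and $\langle G_x,(M+\lambda)w\rangle=w(x)$ for $w\in\mathcal H$.

Write $\hat y$ for the particle nearest to a point $y$. For $b$ in the unit grid put $D_b=D(b,C\ell)$, with $C$ large. Functions on the planar grid satisfy $\|v\|_\infty^2\le C\ell(\|\nabla v\|^2+\lambda\|v\|^2)$. Applying this to $v(b)=w(\hat b)$ and using (11), we get $\max|w|^2\lessapprox\mathcal D(w)+\lambda\|w\|^2$ on $\mathcal H$. With $w=G_x$ this gives

$$\sum_b(\operatorname{osc}_{D_b}G_x)^2+\lambda\|G_x\|^2\lessapprox G(x,x)\lessapprox1.\tag{12}$$

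The matrix $\mathcal E^*(M+\lambda)\mathcal E$ has spectrum in $[\lambda,\ell^C]$. By Chebyshev approximation, its inverse differs negligibly from a polynomial in it of degree $\lambda^{-1/2-\epsilon/2}$. Up to negligible errors, $G_x$ is therefore supported in $D(x,R_*/2)$ and determined by the particles in that disc, where $R_*=\lambda^{-1/2-\epsilon}$.

Let $Q_r$ denote concentric squares of half-side $r$, with arbitrary centre.

**Lemma 4.** *There is $\delta>0$, depending only on $\rho$, such that w.o.p. the following holds. If $3\ell\le r\le1/\lambda$ and $u\in\mathcal H$ is real with $Mu=0$ on $Q_r$, then*
$$\operatorname{osc}_{Q_{3\ell}}u\lessapprox r^{-\delta}\operatorname{osc}_{Q_r}u .$$

*Proof.* The constants in this proof do not depend on $\epsilon$. Use cells of a large fixed side. By a Peierls count, w.o.p. every self-avoiding path of more than $\ell^2$ cells, with diagonal steps allowed, is at least half occupied. By planar duality (Kesten 1982), for $R\ge\lambda^{-\epsilon}$ the annulus $Q_{3R}\setminus Q_{2R}$ then contains $c_0R$ disjoint circuits of occupied cells around $Q_{2R}$. Choose one particle in each cell. Consecutive particles are joined by springs of stiffness bounded below.

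Let $\mathcal D'$ be the energy of $u$ in $Q_{4R}\setminus Q_R$. By the pigeonhole principle, some circuit has all of the following:

- at most $CR$ steps;
- energy at most $C\mathcal D'/R$ on those steps;
- energy at most $\ell^C\mathcal D'/R$ in its $C\ell$-neighbourhood.

The oscillation of $u$ along this circuit is at most $C\sqrt{\mathcal D'}$. By (11), including the particles within the range of $\mathcal E^*M\mathcal E$ from the circuit adds an amount $\lessapprox\sqrt{\mathcal D'/R}$. For $R\ge R_0=\lambda^{-C\epsilon}$, the maximum principle therefore gives

$$(\operatorname{osc}_{Q_R}u)^2\le C\,\mathcal D_{Q_{4R}\setminus Q_R}(u).$$

Next, w.o.p. $\sum_{x,y\in Q_R}f(x-y)|x-y|^2\le CR^2$ for $R\ge\lambda^{-\epsilon}$. Indeed, this sum is at most a constant times the sum of the squared occupation numbers of the unit cells, which are independent and have all moments. For a cutoff $\chi$ supported where $Mu=0$,
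$$\mathcal D(\chi u)=\tfrac12\sum_{x,y}f(x-y)\,u(x)u(y)\,(\chi(x)-\chi(y))^2.$$
After subtracting a constant from $u$, this yields $\mathcal D_{Q_R}(u)\le C(\operatorname{osc}_{Q_{4R}}u)^2$.

Summing over $j$ disjoint annuli, we obtain $j(\operatorname{osc}_{Q_R}u)^2\le C(\operatorname{osc}_{Q_{4^{j+1}R}}u)^2$. Fix $j\ge4C$ and iterate between the scales $R_0$ and $r$. ∎

The next proof follows the idea of Gloria and Otto (2011) of combining a variance inequality with elliptic regularity.

**Lemma 5.** *There is a deterministic even function $\bar g$ such that*
$$\max_{x\in X}\|G_x-\bar g(x-\cdot)\|_{\ell^2(X)}\lessapprox1 .$$
*Its Fourier coefficients are nonnegative and vanish for $|q|>q_0$. It satisfies $\bar g(0)\lessapprox1$ and is negligible beyond distance $R_*$.*

*Proof.* Put $g(y,y')=G(\hat y,\hat y')$ and $g_0(y-y')=\mathbb Eg(y,y')$. The function $g_0$ is positive definite. By (12), $\sum_b(\operatorname{osc}_{D(b,\ell)}g_0)^2\lessapprox1$. Let $\bar g$ be the convolution of $g_0$ with a fixed even Schwartz probability density whose Fourier transform is nonnegative and supported in $|q|\le q_0$. Only the displayed estimate remains to be proved.

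With $y,y'$ running over the unit grid, define

$$\Lambda=\max_{|x-x'|\le3\ell}\|G_x-G_{x'}\|,\qquad\Xi^2=\max_y\sum_{y'}|g(y,y')-g_0(y-y')|^2 .$$

The two oscillation bounds and the triangle inequality give

$$\|G_x-\bar g(x-\cdot)\|\lessapprox\Xi+\Lambda+1,\qquad\|G_x-G_{x'}\|\lessapprox\Xi+\Lambda+1+|x-x'|.\tag{13}$$

*Step 1: $\Lambda$ controls $\Xi$.* Resample the unit cell at $b$, and mark the new objects with a superscript $b$. Let $w=G_{\hat y}$, and let $w'$ be the row of $G^b$ at the new particle nearest to $y'$.

Transfer $w$ to $\tilde w\in\mathcal H^b$ by giving each $x\in B^b$ the value $w(\hat x)$ and extending. Transfer $w'$ to $\tilde w'\in\mathcal H$ in the same way. Values change only well inside $D_b$, and each new value is an average of old values in $D_b$.

The number $\langle\tilde w,(M^b+\lambda)w'\rangle$ is the value of $\tilde w$ at the new particle nearest to $y'$. It differs from $g(y,y')$ by at most $\mathbf 1_{y'\in D_b}\operatorname{osc}_{D_b}w$. The analogous statement relates $\langle w,(M+\lambda)\tilde w'\rangle$ to $g^b(y,y')$. In the difference of these two forms, all terms outside $D_b$ cancel. Hence

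$$|g(y,y')-g^b(y,y')|\lessapprox d_b(y)\,d_b^{\,b}(y'),\qquad d_b(y)=\operatorname{osc}_{D_b}G_{\hat y}+\sqrt\lambda\max_{D_b}|G_{\hat y}|+\mathbf 1_{y\in D_b}.$$

By (12), $\sum_bd_b(y)^2\lessapprox1$. By (12) and the symmetry of $G^b$, $\sum_{y'}d^{\,b}_b(y')^2\lessapprox(1+\Lambda^b)^2$.

We use the moment form of the Efron–Stein inequality. For a Hilbert-valued function $F$ of independent variables and $j\ge2$,
$$\|F-\mathbb EF\|_{L^j}\le C_j\Big\|\Big(\sum_b\|F-F^b\|^2\Big)^{1/2}\Big\|_{L^j}.$$
It follows from the martingale inequalities of Burkholder (1973) and Stein (1970). Apply it to $F=g(y,\cdot)$. For $j\ge1/\epsilon$, the maxima over $b$ and $y$ cost a factor $L^{4/j}\lessapprox1$. Thus

$$\|\Xi\|_{L^j}\lessapprox1+\|\Lambda\|_{L^j}.\tag{14}$$

*Step 2: regularity improves $\Lambda$.* Let $w=Gh$ with $h$ real and $\|h\|=1$. Then $\|Mw\|=\|\mathcal E^*(h-\lambda w)\|\lessapprox1$. Let $w_1\in\mathcal H$ vanish on $B\setminus Q_r$ and solve $Mw_1=Mw$ on $Q_r$. By (11),
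$$\max|w_1|^2\lessapprox r\,\mathcal D(w_1)\lessapprox r^2\max|w_1|,$$
so $w_1\lessapprox r^2$. Apply Lemma 4 to $w-w_1$, bound $\operatorname{osc}_{Q_r}w$ by (13), and take the supremum over $h$ and the centre. This gives
$$\Lambda\lessapprox r^{-\delta}(\Xi+\Lambda)+r^2.$$

Together with (14), we obtain $\|\Lambda\|_{L^j}\le\lambda^{-C\epsilon}(r^{-\delta}\|\Lambda\|_{L^j}+r^2)$ for small $\lambda$, with $C$ independent of $j$. Choose $r=\lambda^{-(C+1)\epsilon/\delta}$ and absorb the first term. Then $\|\Lambda\|_{L^j}+\|\Xi\|_{L^j}\lessapprox1$ for every large $j$. Markov's inequality and (13) finish the proof. ∎

## V. The resolvent near the peak

### Separating the plane waves

Put $T=\lambda G$ and $t(q)=\rho\lambda\int\bar g(y)e^{-iq\cdot y}dy\ge0$. Let $\Phi$ be the matrix with columns $\sqrt{t(q)}\,e_q$, $|q|\le q_0$. Then $\Phi\Phi^*$ has entries $\lambda\bar g(x-x')$, and we write

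$$T=\Phi\Phi^*+V .$$

The real symmetric matrix $V$ has rows of norm $\lessapprox\lambda$, and negligible entries beyond distance $R_*$.

Let $N=\operatorname{diag}\sqrt{1+\beta_x}$. The $\beta_x$ have range of dependence $C\ell$. By (9) and Bernstein's inequality, the sum of $1+\beta_x$ over any disc of radius $R_*$ is $\lessapprox1/\lambda$. Applying Cauchy–Schwarz to each row of $V$, and using $\|N\|\le C\eta^{-1/2}$, we get

$$\|NV\|\lessapprox\sqrt\lambda,\qquad\|NVN\|\lessapprox\tau:=\sqrt{\lambda/\eta}.\tag{15}$$

In particular the real number $[V]_q$ is $\lessapprox\sqrt\lambda$. Since $\theta<1$, the parameter $\tau$ is of the order of a positive power of $\lambda$.

The effective medium will be described by

$$k(q)=t(q)\big\{1+\zeta+(1+\zeta)^2[V]_q+\zeta[W]_q\big\}.\tag{16}$$

**Lemma 6.** *Let $\theta'=\min(\theta,\frac12)$. Uniformly in $q$,*

$$t(q)-\varphi_\lambda(q)\lessapprox\lambda^{\theta'},\qquad c_0\eta\le|1-k(q)|\le C,\qquad\frac1{L^2}\sum_q\frac{t(q)}{|1-k(q)|}\lessapprox\lambda .$$

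*Proof.* Let $e=e^{iq\cdot}$, $u=\lambda(M+\lambda)^{-1}e$ and $\tilde u=\mathcal E(u|_B)$. By the maximum principle $|u|,|\tilde u|\le1$. Also $u-\tilde u=\lambda(M_H+\lambda)^{-1}(e-\tilde u)$ on $H$. The vector $Te$ is the projection of $u$ on $\mathcal H$ with respect to the form of $1+M/\lambda$. Therefore

$$0\le\langle e,u-Te\rangle\le\langle u-\tilde u,(1+M/\lambda)(u-\tilde u)\rangle\le4\sum_x\beta_x\big|_{z=-\lambda}.$$

The Mecke formula gives $[T]_q=t(q)+\lambda\bar g(0)+[V]_q$. The first claim now follows from (9), (15) and Lemma 1.

Consequently $k$ is bounded. If $t(q)\le1/4$, then $|1-k(q)|\ge1/5$. Otherwise (10) gives $\operatorname{Im}k(q)\ge\eta/5$. This proves the second claim.

For the third, $L^{-2}\sum_qt(q)=\rho\lambda\bar g(0)\lessapprox\lambda$, so we need only consider the $q$ with $|1-k(q)|\le1/10$. By (5) and (6) they lie in an annulus $|q|\asymp\sqrt\lambda$. Put $k_0=t\,\{1+s+(1+s)^2[V]_q\}$. Then $k-k_0\lessapprox\eta$.

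Both $t$ and $[V]_q$ are Fourier transforms of measures of total variation $\lessapprox1$ that are negligible beyond $R_*$. So $k_0$ extends to real $q$ with second derivatives $\lessapprox1/\lambda$. Also $k_0-(1+s)\varphi_\lambda\lessapprox\lambda^{\theta'}$ on the dual lattice, whose spacing is $O(\lambda^4)$, and hence everywhere. By interpolation, the gradient of this difference is $o(\lambda^{-1/2})$.

By (5), on the annulus $k_0$ has gradient $O(\lambda^{-1/2})$ and radial derivative at most $-c_0\lambda^{-1/2}$. For $h\ge\eta$, at most $CL^2\lambda h$ lattice points of the annulus therefore satisfy $|1-k_0|\le h$. Summing over dyadic $h$ proves the claim. ∎

Define $A=\operatorname{diag}|1-k(q)|^{-1/2}$ and $J=\Phi A$. Lemma 6 says that $\|tA^2\|\le C/\eta$ and $(JJ^*)(x,x)\lessapprox\lambda$.

We write $Z\simeq Z'$ if $\|Z-Z'\|\lessapprox\tau$. The use of matrix concentration to approach the scattering time is borrowed from Black *et al.* (2025), who apply it to weak random potentials.

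**Lemma 7.** *For $Z=1$, $W$, $\operatorname{diag}\beta$ and $V$, we have $J^*ZJ\simeq\operatorname{diag}\big(tA^2[Z]_q\big)$.*

*Proof.* By translation invariance the right side is $\mathbb EJ^*ZJ$. Partition the torus into squares $b$, and let $b^+$ be the union of $b$ and its neighbours. Up to negligible errors $Z=\sum_bZ_b$, where $Z_b$ acts on the particles in $b^+$ and is determined by them. We arrange that

$$|X\cap b^+|\le n,\qquad\|Z_b\|\le\sigma,\qquad\sum_b(Z_b^*Z_b+Z_bZ_b^*)\le\operatorname{diag}(h_x),$$

setting $Z_b=0$ on the exceptional local events. The choices are as follows.

- For the first three matrices, use squares of side $C\ell$ and assign each block to one square. Then $n\lessapprox1$, $\sigma=C/\eta$ and $h_x=2(1+\beta_x^2)$, so $\mathbb E_0h_0\lessapprox1$.
- For $V$, use squares of side $R_*$ and $Z_b=\mathbf 1_bV$. Then $n\lessapprox1/\lambda$, and $\sigma^2$ and $h$ are constants $\lessapprox\lambda$.

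Let $Y_b=J^*Z_bJ$. Since $\|\mathbf 1_{b^+}J\|^2\lessapprox n\lambda$, in both cases

$$\|Y_b\|\lessapprox n\lambda\sigma\lessapprox\tau,\qquad\Big\|\sum_b\mathbb E(Y_b^*Y_b+Y_bY_b^*)\Big\|\lessapprox n\lambda\,\frac{\mathbb E_0h_0}{\eta}\lessapprox\tau^2 .$$

The $Y_b$ split into boundedly many independent families. For independent centred $d\times d$ matrices of norm at most $R$ and total variance at most $v$, the norm of the sum exceeds $y$ with probability at most $2d\exp[-y^2/(2v+2Ry/3)]$ (Tropp 2012). Here $d\le CL^2$, and the lemma follows. ∎

In particular $\|J\|\lessapprox\eta^{-1/2}$. By (9), both $\|N^{-1}WJ\|^2$ and $\|N^{-1}W^*J\|^2$ are at most $\|J^*(\operatorname{diag}\beta)J\|\lessapprox1$.

### Resummation

Put

$$m=1+\zeta+\zeta W,\qquad\tilde V=(1-Vm)^{-1}V,\qquad\tilde m=m+m\tilde Vm .$$

Because $N$ is constant on blocks, $\|N^{-1}mN^{-1}\|\le C$. By (15) the inverse above exists, and $\|N^{-1}\tilde mN^{-1}\|\le C$.

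Let $m_i=a_i+a_i'W$, $i=1,2$, with bounded scalars $a_i,a_i'$. The preceding bounds give $\|NVm_2J\|\lessapprox\tau$ and $\|J^*m_1VN\|\lessapprox\tau$. Since $\tilde V=V+V\tilde mV$, it follows that

$$J^*m_1\tilde Vm_2J\simeq a_1a_2\,J^*VJ .\tag{17}$$

By (16), (17) and Lemma 7,

$$A(1-\Phi^*\tilde m\Phi)A\simeq\Theta:=\operatorname{diag}\frac{1-k(q)}{|1-k(q)|}.\tag{18}$$

The matrix $\Theta$ is unitary, so the left side has an inverse $\simeq\Theta^{-1}$.

We now use two exact identities:

$$\lambda(M-z)^{-1}=\zeta^{-1}W+(1+W)(1-Tm)^{-1}T(1+W),\tag{19}$$

$$(1-Tm)^{-1}T=\tilde V+(1+\tilde Vm)\,\Phi\,(1-\Phi^*\tilde m\Phi)^{-1}\Phi^*(1+m\tilde V).\tag{20}$$

To obtain (19), note that $(M-z)(1+W)w$ vanishes on $H$ for $w\in\mathcal H$. The decomposition $\ell^2(X)=\ell^2(H)\oplus(1+W)\mathcal H$ is therefore orthogonal for the symmetric bilinear form of $M-z$. On the second summand, parametrized by $w\in\mathcal H$, this form is that of $M-z-zW=M+\lambda-\lambda m$. Inverting on each summand gives (19). Equation (20) is the Woodbury identity for $T=V+\Phi\Phi^*$.

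Insert (20) in (19), and multiply by $J^*$ on the left and $J$ on the right. By (17), (18) and Lemma 7,

$$\lambda J^*(M-z)^{-1}J=Z_0+Z_1\big(\Theta^{-1}+o(1)\big)Z_2,$$

where

$$Z_0\simeq tA^2\big(\zeta^{-1}[W]_q+[V]_q\big),\qquad Z_1\simeq Z_2\simeq tA^2\big(1+[W]_q+(1+\zeta)[V]_q\big).$$

Take the diagonal entry at $q=(p,0)$, and define

$$\Delta(\zeta)=\frac{1-k(p)}{t(p)}=\frac1{t(p)}-1-\zeta-(1+\zeta)^2[V]_p-\zeta[W]_p .$$

By (5) and Lemma 6, $t(p)\to1/2$, so $\Delta$ is bounded. The corresponding column of $J$ is $|\Delta|^{-1/2}e_p$. We conclude that w.o.p.

$$\lambda\,\langle e_p,(M-z)^{-1}e_p\rangle=\frac{1+o(1)}{\Delta(\zeta)} .\tag{21}$$

By Lemma 1, the same asymptotics holds for $\lambda\int S_p(d\mu)/(\mu-z)$.

### Proof of (a) and (c)

The function $\Delta$ is analytic in the upper half-plane. In the region (8), equation (10) gives

$$\operatorname{Re}\Delta=1-s+o(1),\qquad\operatorname{Im}\Delta=-\eta-\pi b_\kappa s^{1+\kappa}\lambda^\kappa+o(\lambda^\theta).$$

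Choose $s_p\to1$ such that $\operatorname{Re}\Delta(s_p+i\lambda^\theta)=0$. Put $h=\pi b_\kappa$ if $\kappa<1$, and $h=0$ otherwise.

Consider the analytic functions $\xi\mapsto\lambda^{-\theta}\Delta(s_p+\lambda^\theta\xi)$ on the upper half-plane. Their imaginary parts converge locally uniformly to $-\operatorname{Im}\xi-h$, and their real parts vanish at $\xi=i$. Hence they converge to $-\xi-ih$. By (21),

$$\int\frac{S_p(d\mu)}{\lambda^{-\theta}(\mu/\lambda-s_p)-\xi}\longrightarrow\frac{-1}{\xi+ih}.$$

The limit is the Stieltjes transform of the Cauchy law of half-width $h$, or of $\delta_0$ when $h=0$. Thus $2(\omega-\sqrt{\lambda s_p})/\lambda^{1/2+\theta}$ converges to that law. Its median is unique, so we may replace $\sqrt{\lambda s_p}$ by $\omega_p$. This proves $\omega_p\sim cp$ and (a). When $\kappa\ge1$, the exponent $\theta<1$ is arbitrary, which proves (c). ∎

### Proof of (b)

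Let $n_M(\mu)$ and $n_H(\mu)$ count the eigenvalues of $M$ and $M_H$ up to $\mu$. Write $u=u_H+w$, with $u_H$ supported in $H$ and $w\in\mathcal H$. Then $\mathcal D(u)=\mathcal D(u_H)+\mathcal D(w)$. For fixed $h\in(0,1)$ we also have $\|u\|^2\le(1+h)\|u_H\|^2+(1+1/h)\|w\|^2$. For $\lambda/2\le\mu\le2\lambda$, the min–max principle gives

$$n_H(\mu)\le n_M(\mu)\le n_H((1+h)\mu)+(3+2/h)\operatorname{tr}T .$$

By (12), $\operatorname{tr}T\lessapprox\lambda|X|$, which is $o(\lambda^\kappa)$ per particle. By (7) and Lemma 3(ii), $\mathbb E\,n_H(\mu)/\rho L^2=b_\kappa\mu^\kappa/\kappa+o(\lambda^\kappa)$.

It remains to pass to the infinite system. Cutting a large torus into independent tori of side $L$ is a perturbation of mean rank $O(\ell/L)$ per particle. Restoring the long springs adds a positive matrix of mean trace $O(\lambda^{64})$ per particle, so on average it moves $O(\lambda^{62})$ eigenvalues per particle by more than $\lambda^2$. Letting $\lambda\to0$ and then $h\to0$ proves (b). ∎

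## VI. Conclusions and outlook

For Gaussian springs in the plane, the exponent in (1) is $\alpha=1+4\pi\rho$ at every density below $1/2\pi$. The law $\Gamma\propto p^2$ holds at exactly one density, $\rho=1/4\pi$, where (4) becomes

$$\Gamma(p)=\sqrt\pi\,e^{-\gamma/2}c^2p^2 .$$

In this range of densities the width is determined by the DOS, as Grigera *et al.* (2001) proposed, but the relation has two more powers of the frequency than the cactus one. If $g(\omega)$ denotes the derivative of the leading term of $\mathcal N(\omega^2)$, part (b) of the theorem reads

$$\Gamma\sim\frac\pi2\,\omega^2g(\omega).$$

The coefficient is a pure number because an isolated particle couples to the wave through its mass.

The theorem has three limitations. For $\rho\ge1/2\pi$ it gives the Rayleigh exponent only as an upper bound on the width, with no matching lower bound. Our bound on the contribution of small clusters is smaller than the main term only by a factor $1/\log(1/p)$, so the approach to the amplitude in (4) may be slow. Finally, nothing is proved in three dimensions, where for Gaussian springs the resonant particles are rarer than any power of the frequency. Equation (2) suggests that a varying exponent occurs there for springs decaying as $e^{-r^3}$, but our proof uses the planar geometry.
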